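# Convergence Rates for Functional Variance Processes by a Moment Argument

Claude

*Autonomous unpublished manuscript*

Müller, Stadtmüller, and Yao (2006) estimate the components of a functional variance process by smoothing the log squared residuals of densely observed curves. We give a short proof of their main theorem on convergence rates. A symmetry argument bounds the bias in the first two moments of the transformed residuals, and the Cauchy–Schwarz inequality turns these bounds into uniform rates. We add one hypothesis: the standardized noise has a bounded density, which for estimating the white noise variance is also Hölder continuous at zero. Gaussian noise qualifies. Some addition is unavoidable, since we show by an example that the theorem is false as originally stated. Under the added hypothesis we obtain all of its conclusions, for the same estimators and bandwidths, while dispensing with several of the original assumptions.

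KEY WORDS: Eigenfunction; Functional data analysis; Local linear smoothing; Residuals; Uniform convergence; Variance function.

## 1. INTRODUCTION

In the nonparametric regression model $Y_j=g(t_j)+e_j$, the variance function $v(t_j)=\operatorname{var}(e_j)$ is commonly estimated by smoothing squared residuals (Müller and Stadtmüller 1987; Fan and Yao 1998). When a sample of curves is observed, each curve may have its own variance trajectory. Müller, Stadtmüller, and Yao (2006), hereafter MSY, model the logarithms of these trajectories as realizations of a smooth process $V$. Their main result, Theorem 2, gives rates for estimates of the mean and covariance of $V$ and of a white noise variance, together with consistency of the estimated eigenvalues and eigenfunctions.

The proof of MSY first bounds the presmoothing error uniformly in time. It then invokes results for estimators based on the unobservable true errors (Yao and Lee 2006), under Fourier conditions on the kernels and conditions on resolvents. Finally, it compares the two sets of estimators. This comparison is delicate because the logarithm is singular at zero. Chou and Chiou (2026), in the work closest to ours, address the singularity by proving second- and fourth-moment bounds for the errors in the transformed residuals. They require a noise density that vanishes at zero faster than $|x|^3$, which excludes Gaussian noise.

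We treat the transformed residuals themselves as the data. They are independent across curves, so it suffices to know their means and covariances approximately and to bound their fourth moments. Averaging over the sign of one error reduces this task to one-dimensional integrals. Uniformity in time then costs one application of the Cauchy–Schwarz inequality. No uniform presmoothing bound, theory for infeasible estimators, Fourier inversion, or contour integral is needed.

The argument uses a condition on the noise density that MSY do not state. We show that their theorem fails if nothing is added to its assumptions. What we prove is therefore the theorem with this correction and with all of its conclusions. We do not revisit their subsequent result on individual trajectories.

Several ingredients are known. The bounds on smoothing weights are standard (Tsybakov 2009). Berger, Hermann, and Holzmann (2023) and Berger and Holzmann (2024) apply such weights to cross-sectional averages and obtain optimal uniform rates, sharper than ours, for directly observed data. Leaving out one observation and rescaling a logarithmic integral both occur in Chou and Chiou (2026). The step from covariances to eigenfunctions follows Bosq (2000, lemma 4.3), Li and Hsing (2010), and Holzmann and Wilk (2026). Our contributions are the bias bound obtained from symmetry, the resulting short proof, and the counterexample.

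Sections 2 and 3 describe the model and the estimators. Section 4 states the asymptotic results, Section 5 gives the counterexample, and Section 6 concludes. Estimation details, assumptions, and proofs are in Appendixes A, B, and C.

## 2. DECOMPOSITION OF THE DATA

We observe $n$ curves at times $t_1<\dots<t_m$ in $T=[0,1]$,
$$X_{ij}=S_i(t_j)+R_{ij},\qquad R_{ij}=e^{V_i(t_j)/2}\varepsilon_{ij},\qquad \varepsilon_{ij}=\operatorname{sign}_{ij}e^{W_{ij}/2}. \tag{1}$$
The pairs $(S_i,V_i)$ are copies of a pair of smooth processes $(S,V)$. The $W_{ij}$ have mean zero and variance $\sigma_W^2$, and each sign is $\pm1$ with probability $1/2$. All pairs, all $W_{ij}$, and all signs are mutually independent. In particular, the standardized noise $\varepsilon_{ij}$ is symmetric.

Let $\mu_V$ and $G_V$ be the mean and covariance functions of $V$. The transformed errors $Z_{ij}=\log R_{ij}^2=V_i(t_j)+W_{ij}$ satisfy
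$$EZ_{ij}=\mu_V(t_j),\qquad \operatorname{cov}(Z_{ij},Z_{ik})=G_V(t_j,t_k)+\sigma_W^2\mathbf 1_{\{j=k\}}. \tag{2}$$
The integral operator with kernel $G_V$ has eigenvalues $\rho_1\ge\rho_2\ge\dots\ge0$ and orthonormal eigenfunctions $\psi_k$.

## 3. ESTIMATES OF THE MODEL COMPONENTS

The estimators are those of MSY; see Appendix A for formulas.

1. Smooth curve $i$ with bandwidth $b_{S,i}$, of order $b_S$, to obtain $\hat S_i$. Put $\hat Z_{ij}=\log\{X_{ij}-\hat S_i(t_j)\}^2$.
2. Smooth the pooled $\hat Z_{ij}$ with bandwidth $b_V$ to obtain $\hat\mu_V$.
3. Form $C_{ijk}=\{\hat Z_{ij}-\hat\mu_V(t_j)\}\{\hat Z_{ik}-\hat\mu_V(t_k)\}$. Smooth the products with $j\ne k$, with bandwidth $h_V$, to obtain $\hat G_V$ and its eigencomponents $\hat\rho_k,\hat\psi_k$.
4. Smooth the $C_{ijj}$ with bandwidth $b_Q$ to obtain $\hat Q_V$. Estimate $\sigma_W^2$ by comparing $\hat Q_V$ with the diagonal of the covariance fit.

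## 4. ASYMPTOTIC RESULTS

Conditions (H1)–(H5) of Appendix B collect what we retain from the setting of MSY. The added conditions, with constants uniform in $i$ and $j$, are as follows.

**(N1)** $\varepsilon_{ij}$ has a density $p_{ij}\le C$.

**(N2)** For some $\alpha\in(0,1)$, $|p_{ij}(x)-p_{ij}(0)|\le C|x|^\alpha$ for all $x$.

Both hold for Gaussian, Laplace, and uniform noise, and under condition (R1) of Chou and Chiou (2026). Condition (N2) is used only for $\sigma_W^2$.

Write
$$\gamma=b_S^2+(mb_S)^{-1/2},\qquad U_{ij}=\hat Z_{ij}-\mu_V(t_j).$$
The first result says that (2) survives presmoothing up to an error of order $\gamma$.

**Theorem 1.** Under (H1)–(H5) and (N1), uniformly in $i$ and $j\ne k$,
$$EU_{ij}=O(\gamma),\qquad EU_{ij}U_{ik}=G_V(t_j,t_k)+O(\gamma),\qquad EU_{ij}^4=O(1).$$
If (N2) also holds, then $EU_{ij}^2=G_V(t_j,t_j)+\sigma_W^2+O(\gamma)$, uniformly in $i$ and $j$.

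For the main result, let $\|\cdot\|_\infty$ denote the supremum norm and put
$$r_\mu=\gamma+b_V^2+\frac1{\sqrt{nb_V}},\qquad r_G=r_\mu+h_V^2+\frac1{\sqrt n\,h_V},\qquad r_\sigma=r_G+b_Q^2+\frac1{\sqrt{nb_Q}}.$$
All three tend to zero under (H5).

**Theorem 2.** Under (H1)–(H5) and (N1),
$$\|\hat\mu_V-\mu_V\|_\infty=O_p(r_\mu),\qquad \|\hat G_V-G_V\|_\infty=O_p(r_G),\qquad \sup_k|\hat\rho_k-\rho_k|=O_p(r_G).$$
For each fixed $k$ with $\rho_k>0$ of multiplicity one, the sign of $\hat\psi_k$ can be chosen so that $\|\hat\psi_k-\psi_k\|_\infty=O_p(r_G)$. If (N2) also holds, then $|\hat\sigma_W^2-\sigma_W^2|=O_p(r_\sigma)$.

MSY work with bandwidths that satisfy
$$\begin{gathered}mb_S^2\to\infty,\qquad nb^4\to\infty\ \text{ and }\ nb^6=O(1)\ \text{ for } b=b_V,b_Q,\\ nh_V^6\to\infty,\qquad nh_V^8=O(1),\qquad \sqrt n\max(b_V,b_Q,h_V)=O(m).\end{gathered}\tag{3}$$
Specializing to these gives the conclusions of their Theorem 2.

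**Corollary 1.** Assume (H1)–(H4), (H5a), (3), (N1), and, for the third bound, (N2). With $\beta=b_S^2+1/(\sqrt m\,b_S)$,
$$\begin{aligned}\|\hat\mu_V-\mu_V\|_\infty&=O_p\Big(\beta+\frac1{\sqrt n\,b_V}\Big),\\ \|\hat G_V-G_V\|_\infty&=O_p\Big(\beta+\frac1{\sqrt n\,h_V^2}\Big),\\ |\hat\sigma_W^2-\sigma_W^2|&=O_p\Big(\beta+\frac1{\sqrt n\,h_V^2}+\frac1{\sqrt n\,b_Q}\Big).\end{aligned}\tag{4}$$
For a simple eigenvalue $\rho_k>0$ and a suitable sign of $\hat\psi_k$, both $|\hat\rho_k-\rho_k|$ and $\|\hat\psi_k-\psi_k\|_\infty$ tend to zero in probability at the second of these rates.

## 5. AN EXAMPLE WITH UNBOUNDED NOISE DENSITY

If the noise concentrates near zero, the logarithm magnifies the presmoothing error. Averaging over curves does not remove the resulting bias.

**Theorem 3.** Let the grid be equidistant, let $\kappa_1$ be a symmetric kernel satisfying (H4), and let (H5) hold with $b_{S,i}=b_S$. Let $S_i$ and $V_i$ be bounded random variables that do not depend on $t$. For $\theta\in(0,1)$, let $\varepsilon_{ij}=e^{1/\theta}\xi_{ij}$, where $\xi_{ij}$ has density $(\theta/2)|x|^{\theta-1}$ on $[-1,1]$. Then, for some $c,C>0$ and all large $n$,
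$$E\hat\mu_V(\tfrac12)-\mu_V(\tfrac12)\ge c\,(mb_S)^{-\theta/2},\qquad \operatorname{var}\hat\mu_V(\tfrac12)\le C/n.$$

This model meets the assumptions of MSY:

- The $X_{ij}$ are bounded, and $W_{ij}=2/\theta+2\log|\xi_{ij}|$ has mean zero and moments of all orders.
- The marginal and pairwise densities of the $X_{ij}$ and $Z_{ij}$ do not depend on time, so the time derivatives in their (B1.1) and (B1.2) vanish.
- Triangular kernels and their products satisfy their (B2.1) and (B2.2).
- The expansion of $V$ has at most one term. Their (A5)–(A8), which concern the number of retained components, hold when that number grows slowly enough.

Now choose
$$\theta=\tfrac23,\quad m=n,\quad b_S=n^{-1/6},\quad b_V=b_Q=n^{-1/5},\quad h_V=n^{-1/7},$$
which satisfies (3). The first line of (4) would give an error $O_p(n^{-3/10})$. By Theorem 3, the error is at least of order $n^{-5/18}$ with probability tending to one. Since $5/18<3/10$, Theorem 2 of MSY does not hold under its stated assumptions alone.

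## 6. CONCLUDING REMARKS

Under (N1), our bound on the mean square of $\hat Z_{ij}-Z_{ij}$ is only of order $\gamma$. Comparing estimators through this bound would give the rate $\gamma^{1/2}$. Working with moments avoids the loss, because the terms linear in $\hat Z_{ij}-Z_{ij}$ benefit from the symmetry of the noise.

The value $\theta=1$ in Section 5 gives uniform noise, which satisfies (N1) and (N2). For every $\theta<1$ and $b_S=m^{-1/5}$, the bias is of larger order than $\gamma$. Within this family, (N1) thus marks the exact range of validity of Theorem 1. We do not claim that (N2) is the weakest possible condition for $\sigma_W^2$.

MSY also mention grids that vary between subjects. The remark at the end of Appendix C extends Corollary 1 to that case under their kernel assumptions.

## APPENDIX A: ESTIMATION PROCEDURES

All smoothers have the same form. In dimension $d=1$, the index $\nu$ runs over $j=1,\dots,m$ and $x_\nu=t_j$. In dimension $d=2$, it runs over pairs $(j,k)$ with $j\ne k$ and $x_\nu=(t_j,t_k)$.

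For a point $x\in T^d$, a bandwidth $h$, and a kernel $\kappa=\kappa_d$, put $u_\nu=(x_\nu-x)/h$ and $P(u)=(1,u^\top)^\top$. The fit to data $Y_{i\nu}$ is the first coordinate of the vector $\eta$ that minimizes
$$\sum_i\sum_\nu\kappa(u_\nu)\{Y_{i\nu}-\eta^\top P(u_\nu)\}^2 .$$
It equals $\sum_\nu w_\nu(x)\bar Y_\nu$, where the bar denotes the average over $i$ and
$$w_\nu(x)=(mh)^{-d}e_1^\top B(x)^{-1}P(u_\nu)\kappa(u_\nu),\qquad B(x)=(mh)^{-d}\sum_\nu\kappa(u_\nu)P(u_\nu)P(u_\nu)^\top .$$
For $\hat S_i$ only curve $i$ is used. This defines $\hat S_i$, $\hat\mu_V$, $\hat G_V$, and $\hat Q_V$.

If $\hat G_V$ is not symmetric, we replace it by its symmetric part, which does not increase $\|\hat G_V-G_V\|_\infty$. Let $\hat\rho_k$ be the $k$th largest positive eigenvalue of the corresponding operator, or zero if there are fewer than $k$. Let $\hat\psi_k$ be an associated unit eigenfunction.

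With $T_1=[1/4,3/4]$, put
$$\hat\sigma_W^2=\frac1{|T_1|}\int_{T_1}\{\hat Q_V(t)-\hat G_V^*(t)\}_+\,dt. \tag{A.1}$$
Here $\hat G_V^*(t)$ is the covariance fit at $(t,t)$. We allow either $\hat G_V(t,t)$ or the modification of Yao et al. (2003). The latter uses the basis $P^*(u)=(1,\,u_1+u_2,\,(u_1-u_2)^2)^\top$ and the kernel $\kappa_2$ or a rotation of it.

## APPENDIX B: ASSUMPTIONS AND NOTATION

The number $m$ and the bandwidths depend on $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, on indices, or on the point $x$. Inequalities are asserted for large $n$.

**(H1)** $S$, $\mu_V$, and $G_V$ are twice continuously differentiable. Almost surely, $\|S''\|_\infty\le C$ and $\|V\|_\infty\le C$.

**(H2)** $t_1=0$, $t_m=1$, and $c/m\le t_{j+1}-t_j\le C/m$.

**(H3)** $E\varepsilon_{ij}^2\le C$ and $EW_{ij}^4\le C$.

**(H4)** The kernels $\kappa_1$ and $\kappa_2$ are nonnegative, bounded, and compactly supported. Each is bounded away from zero on some cube in every open orthant.

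**(H5)** (a) The bandwidths are nonrandom and tend to zero, and $c\le b_{S,i}/b_S\le C$. (b) The quantities $mb_S$, $mb_V$, $mb_Q$, $mh_V$, $nb_V$, $nb_Q$, and $nh_V^2$ tend to infinity.

Conditions (H1)–(H3) follow from the smoothness, boundedness, design, and fourth-moment assumptions of MSY. Their kernels have integrable Fourier transforms and so are continuous. For such kernels the last part of (H4) only excludes vanishing on an entire orthant, in which case the fit would be undefined at an endpoint or corner.

## APPENDIX C: PROOFS

We begin with the usual deterministic properties of the weights.

**Lemma C.1.** Assume (H2) and (H4), and let $h\to0$ and $mh\to\infty$. Uniformly in $x\in T^d$,
$$\max_\nu|w_\nu(x)|\le C(mh)^{-d},\qquad \sum_\nu|w_\nu(x)|\le C,\qquad \sum_\nu w_\nu(x)^2\le C(mh)^{-d},$$
and for twice continuously differentiable $g$,
$$\Big|\sum_\nu w_\nu(x)g(x_\nu)-g(x)\Big|\le Ch^2\|D^2g\|_\infty .$$
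The same holds for the basis $P^*$ when $x=(t,t)$, $t\in T_1$, and $g$ is symmetric.

*Proof.* Among finitely many fixed cubes on which $\kappa\ge c$, one cube $K$ satisfies $x+hK\subset T^d$. To find it, take the orthant that points into $T^d$; for $x=(t,t)$ with $t\in T_1$, any cube will do.

The $u_\nu$ form a grid with spacings of order $1/(mh)$. Comparing a Riemann sum with its integral gives, uniformly in unit vectors $v$,
$$v^\top B(x)v\ge c\int_K\{v^\top P(u)\}^2\,du-O\{1/(mh)\}.$$
For $d=2$, the error term includes the $O(mh)$ omitted diagonal points. The components of $P$ are linearly independent on $K$, so $\|B(x)^{-1}\|\le C$. This gives the first bound. The next two follow because at most $C(mh)^d$ weights are nonzero.

Least squares reproduces the span of $P$. On the support of $\kappa$, Taylor's formula gives $g(x+hu)=\eta^\top P(u)+O(h^2\|D^2g\|_\infty)$ with $\eta_1=g(x)$, which proves the last bound. The same expansion holds for $P^*$, since a symmetric $g$ has equal first partial derivatives on the diagonal. ∎

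### Proof of Theorem 1

Fix a curve and drop the index $i$. Let $w_{jk}$ be the weight of $X_k$ in $\hat S(t_j)$, and put $s_j=e^{V(t_j)/2}\in[c,C]$. By Lemma C.1, $|w_{jj}|\le C/(mb_S)\le1/2$. The residual factors as
$$X_j-\hat S(t_j)=(1-w_{jj})s_j(\varepsilon_j-a_j),\qquad a_j=\frac{\sum_kw_{jk}S(t_k)-S(t_j)+\sum_{k\ne j}w_{jk}s_k\varepsilon_k}{(1-w_{jj})s_j}.$$
The variable $a_j$ does not involve $\varepsilon_j$. Given $(S,V)$, the $\varepsilon_k$ are independent and centered, so Lemma C.1 yields
$$Ea_j^2\le C\Big(b_S^4+\sum_kw_{jk}^2\Big)\le C\gamma^2. \tag{C.1}$$
Taking logarithms,
$$D_j:=\hat Z_j-Z_j=\lambda_j+L_j,\qquad \lambda_j=2\log(1-w_{jj}),\qquad L_j=2\log|1-a_j/\varepsilon_j|.$$
Here $\lambda_j$ is nonrandom and $|\lambda_j|\le C/(mb_S)\le C\gamma$.

Let $E_j$ denote integration over $\varepsilon_j$ alone. Write $p$ for its density, which is even, and write $a=a_j$. We may assume $a\ne0$, since otherwise $L_j=0$. The substitution $\varepsilon_j=au$ and (N1) give
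$$E_j|L_j|^q=2^q|a|\int\big|\log|1-1/u|\big|^q\,p(au)\,du\le C|a|,\qquad q=2,4. \tag{C.2}$$
Indeed, the logarithmic singularities are integrable and $|\log|1-1/u||^q=O(|u|^{-q})$ at infinity.

For $q=1$ this last function is not integrable, and here we use symmetry. Averaging over the sign of $\varepsilon_j$ replaces $L_j$ by $\ell(\varepsilon_j/a)$, where
$$\ell(u)=\log|1-u^{-2}|.$$
Since $\ell(u)=O(u^{-2})$ at infinity, $\ell$ is integrable, and
$$E_jL_j=|a|\int\ell(u)p(au)\,du,\qquad |E_jL_j|\le C|a|. \tag{C.3}$$
By (C.1)–(C.3), $|ED_j|\le C\gamma$, $ED_j^2\le C\gamma$, and $ED_j^4\le C$.

Write $U_j=U_j^0+D_j$ with $U_j^0=Z_j-\mu_V(t_j)$. The variable $U_j^0$ is centered and has a bounded fourth moment, so the assertions on $EU_j$ and $EU_j^4$ follow. Moreover,
$$EU_jU_k-EU_j^0U_k^0=EL_jU_k^0+EL_kU_j^0+ED_jD_k .$$
The last term is $O(\gamma)$ by the Cauchy–Schwarz inequality. For $k\ne j$, $U_k^0$ does not involve $\varepsilon_j$, so
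$$|EL_jU_k^0|=|E\{U_k^0E_jL_j\}|\le C\,E|a_jU_k^0|\le C\gamma .$$
Together with (2), this proves the assertion for $j\ne k$.

For $k=j$, the same argument handles the part $V(t_j)-\mu_V(t_j)$ of $U_j^0$, and only $EL_jW_j$ remains. Since $W_j=\log\varepsilon_j^2$ is even in $\varepsilon_j$,
$$E_jL_jW_j=2|a|\int(\log|a|+\log|u|)\,\ell(u)p(au)\,du .$$
On $(0,\infty)$, $\ell$ has the antiderivative $(u+1)\log(u+1)+(u-1)\log|u-1|-2u\log u$, which vanishes at both ends. Hence
$$\int_0^\infty\ell(u)\,du=0. \tag{C.4}$$
In the term containing $\log|a|$ we may therefore replace $p(au)$ by $p(au)-p(0)$. Both $\ell(u)\log|u|$ and $|u|^\alpha\ell(u)$ are integrable, so (N1) and (N2) give
$$|E_jL_jW_j|\le C|a|\big(1+|a|^\alpha\big|\log|a|\big|\big)\le C(|a|+a^2).$$
By (C.1), $EL_jW_j=O(\gamma)$. ∎

The next lemma converts moment bounds into uniform rates. It allows arbitrary dependence within a curve.

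**Lemma C.2.** In the setting of Lemma C.1, let the arrays $(Y_{i\nu})_\nu$, $i=1,\dots,n$, be independent, with $EY_{i\nu}^2\le C$.

(a) If $g$ is a fixed function as in Lemma C.1 and $\max_{i,\nu}|EY_{i\nu}-g(x_\nu)|\le\delta$, then
$$\sup_x\Big|\sum_\nu w_\nu(x)\bar Y_\nu-g(x)\Big|=O_p\big\{\delta+h^2+(nh^d)^{-1/2}\big\}.$$

(b) If $Y_{i\nu}\ge0$ and $nh^d\to\infty$, then $\sup_x\sum_\nu|w_\nu(x)|\bar Y_\nu=O_p(1)$.

*Proof.* By the Cauchy–Schwarz inequality and Lemma C.1,
$$\sup_x\Big(\sum_\nu|w_\nu(x)|\,|\bar Y_\nu-E\bar Y_\nu|\Big)^2\le C(mh)^{-d}\sum_\nu(\bar Y_\nu-E\bar Y_\nu)^2 .$$
The sum on the right has at most $m^d$ terms, each with expectation at most $C/n$. The right side is therefore $O_p\{1/(nh^d)\}$. It remains to replace $\bar Y_\nu$ by $E\bar Y_\nu$ in (a) and (b). Lemma C.1 then bounds the two expressions by $C(\delta+h^2)$ and $C$, respectively. ∎

### Proof of Theorem 2

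The variables $\hat Z_{ij}$ depend only on curve $i$, so they are independent across $i$. By Theorem 1, Lemma C.2(a) applies with $\delta=C\gamma$ in each of the following cases, the last one under (N2).

| $Y_{i\nu}$ | $g$ | $d$ | $h$ |
|---|---|---|---|
| $\hat Z_{ij}$ | $\mu_V(t)$ | 1 | $b_V$ |
| $U_{ij}U_{ik}$, $j\ne k$ | $G_V(s,t)$ | 2 | $h_V$ |
| $U_{ij}^2$ | $G_V(t,t)+\sigma_W^2$ | 1 | $b_Q$ |

The first row gives $\Delta_\mu:=\|\hat\mu_V-\mu_V\|_\infty=O_p(r_\mu)$. The other estimators use $C_{ijk}$ in place of $U_{ij}U_{ik}$, and
$$|C_{ijk}-U_{ij}U_{ik}|\le\Delta_\mu(|U_{ij}|+|U_{ik}|)+\Delta_\mu^2 .$$
By Lemma C.2(b), this changes each fit by $O_p(\Delta_\mu+\Delta_\mu^2)=O_p(r_\mu)$, uniformly.

The second row now gives $\Delta_G:=\|\hat G_V-G_V\|_\infty=O_p(r_G)$, and the same bound for $\sup_{t\in T_1}|\hat G_V^*(t)-G_V(t,t)|$. The map $y\mapsto y_+$ is 1-Lipschitz, so the third row and (A.1) give $|\hat\sigma_W^2-\sigma_W^2|=O_p(r_\sigma)$.

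The rest of the proof is deterministic. Denote an integral operator by the same symbol as its kernel. As a map from $L^2(T)$ to either $L^2(T)$ or the bounded functions, $\hat G_V-G_V$ has norm at most $\Delta_G$. The min–max characterization of eigenvalues gives $\sup_k|\hat\rho_k-\rho_k|\le\Delta_G$.

Let $\rho_k>0$ be simple, and let $\delta_k\in(0,\rho_k]$ be its distance from the rest of the spectrum. With probability tending to one, $\Delta_G\le\delta_k/2$. On this event, write $\hat\psi_k=\tau\psi_k+\phi$ with $\phi\perp\psi_k$, choosing the sign so that $\tau\ge0$. The function $(G_V-\hat\rho_k)\phi$ is the component orthogonal to $\psi_k$ of $(G_V-\hat\rho_k)\hat\psi_k=(G_V-\hat G_V)\hat\psi_k$. Therefore
$$\tfrac12\delta_k\|\phi\|_2\le\|(G_V-\hat\rho_k)\phi\|_2\le\Delta_G,\qquad \|\hat\psi_k-\psi_k\|_2^2=2(1-\tau)\le2\|\phi\|_2^2\le8\Delta_G^2/\delta_k^2 .$$
Finally,
$$\hat\rho_k(\hat\psi_k-\psi_k)=(\hat G_V-G_V)\hat\psi_k+G_V(\hat\psi_k-\psi_k)+(\rho_k-\hat\rho_k)\psi_k .$$
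Since $\hat\rho_k\ge\rho_k/2$ and $\|\psi_k\|_\infty\le\|G_V\|_\infty/\delta_k$, taking supremum norms gives
$$\|\hat\psi_k-\psi_k\|_\infty\le\frac2{\rho_k}\Big(1+\frac{4\|G_V\|_\infty}{\delta_k}\Big)\Delta_G=O_p(r_G).\qquad∎$$

### Proof of Corollary 1

For $b\in\{b_V,b_Q,h_V\}$, (3) gives $mb\ge c\sqrt n\,b^2\to\infty$. The other parts of (H5b) are immediate, so Theorem 2 applies.

Clearly $\gamma\le\beta$. For $b\in\{b_V,b_Q\}$, both $b^2$ and $(nb)^{-1/2}$ are $O\{1/(\sqrt n\,b)\}$. Similarly, $h_V^2$ and $1/(\sqrt n\,h_V)$ are $O\{1/(\sqrt n\,h_V^2)\}$. Lastly, $1/(\sqrt n\,b_V)=o(n^{-1/4})$ and $n^{-1/4}=O\{1/(\sqrt n\,h_V^2)\}$. Thus $r_\mu$, $r_G$, and $r_\sigma$ are bounded by multiples of the rates in (4), which tend to zero by (H5a) and (3). ∎

### Proof of Theorem 3

We use the decomposition $D_j=\lambda_j+L_j$ from the proof of Theorem 1. For $t_j\in T_1$, symmetry of the grid and kernel makes $w_{jk}$ proportional to $\kappa_1\{(t_k-t_j)/b_S\}$. Since $S$ and $V$ are constant in $t$, $A=e^{-1/\theta}a_j$ is a convex combination of at most $Cmb_S$ of the $\xi_k$, $k\ne j$. Its distribution does not depend on $j$, and
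$$|A|\le1,\qquad EA^2\ge c/(mb_S),\qquad EA^4\le C(EA^2)^2 .$$
The Paley–Zygmund inequality gives $P(A^2\ge EA^2/2)\ge(EA^2)^2/(4EA^4)\ge c$. Hence $E|A|^\theta\ge c(mb_S)^{-\theta/2}$.

The function $\ell$ is positive on $(0,u_0)$ and negative beyond $u_0=2^{-1/2}$. Averaging over the sign and rescaling as in (C.3),
$$E_jL_j=\theta|A|^\theta\int_0^{1/|A|}\ell(u)u^{\theta-1}\,du\ \ge\ \theta|A|^\theta\int_0^\infty\ell(u)u^{\theta-1}\,du .$$
By (C.4), the last integral equals $\int_0^\infty\ell(u)(u^{\theta-1}-u_0^{\theta-1})\,du$. This is positive, because the two factors have the same sign. Since $\lambda_j=O\{1/(mb_S)\}$, we obtain $ED_j\ge c(mb_S)^{-\theta/2}$, and $ED_j$ is the same for all $t_j\in T_1$. The weights in $\hat\mu_V(1/2)$ sum to one and are supported in $T_1$, which proves the bias bound.

Next, $\hat Z_j$ differs from $2\log|\xi_j-A|$ by a bounded quantity. The density of $\xi_j$ lies in $L^q$ for some $q>1$, so Hölder's inequality gives $\sup_{|y|\le1}E\log^2|\xi_j-y|<\infty$. By Lemma C.1, $\hat\mu_V(1/2)$ is therefore an average of $n$ independent variables with bounded second moments. Its variance is at most $C/n$. ∎

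*Remark (subject-specific grids).* Suppose that each curve has its own grid, with endpoints 0 and 1 and spacings between $c/m$ and $C/m$. Suppose also that the kernels have integrable Fourier transforms, as in MSY. Then Corollary 1 remains valid.

Theorem 1 concerns one curve at a time and is unaffected. The matrix $B(x)$ becomes an average over curves and is still bounded below. The pooled weights are $n^{-1}(mh)^{-d}e_1^\top B(x)^{-1}P(u_{i\nu})\kappa(u_{i\nu})$, and their absolute sum and bias obey the bounds of Lemma C.1.

In Lemma C.2, we replace the Cauchy–Schwarz step by the Fourier inversion of Parzen (1962), as used by Yao, Müller, and Wang (2005). Each component $H$ of $P\kappa$ is the product of $\kappa$ and a smooth compactly supported function, so its Fourier transform $\mathcal FH$ is integrable. With $Y_{i\nu}^c=Y_{i\nu}-EY_{i\nu}$, independence across $i$ gives
$$E\sup_x\Big|\sum_{i,\nu}H(u_{i\nu})Y^c_{i\nu}\Big|\le C\int|\mathcal FH(\omega)|\;E\Big|\sum_{i,\nu}e^{\mathrm i\,\omega^\top x_{i\nu}/h}\,Y^c_{i\nu}\Big|\,d\omega\le C\sqrt n\,m^d .$$
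Thus part (a) holds with $1/(\sqrt n\,h^d)$ in place of $(nh^d)^{-1/2}$. Taking for $H$ a smooth compactly supported majorant of $\|P\|\kappa$ gives part (b) whenever $\sqrt n\,h^d\to\infty$, which (3) ensures. The remaining steps are unchanged and yield the conclusions of Corollary 1.

## REFERENCES

Berger, M., Hermann, P., and Holzmann, H. (2023), "From Dense to Sparse Design: Optimal Rates Under the Supremum Norm for Estimating the Mean Function in Functional Data Analysis," arXiv:2306.04550.

Berger, M., and Holzmann, H. (2024), "Optimal Rates for Estimating the Covariance Kernel From Synchronously Sampled Functional Data," arXiv:2407.13641.

Bosq, D. (2000), *Linear Processes in Function Spaces*, New York: Springer.

Chou, C.-C., and Chiou, J.-M. (2026), "Functional Regression With Interacting Latent Mean and Variance Processes," arXiv:2611.16842.

Fan, J., and Yao, Q. (1998), "Efficient Estimation of Conditional Variance Functions in Stochastic Regression," *Biometrika*, 85, 645–660.

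Holzmann, H., and Wilk, K. (2026), "Transferring Supremum-Norm Rates and Weak Convergence of Covariance Kernel Estimators to Functional Principal Components," arXiv:2607.01931.

Li, Y., and Hsing, T. (2010), "Uniform Convergence Rates for Nonparametric Regression and Principal Component Analysis in Functional/Longitudinal Data," *The Annals of Statistics*, 38, 3321–3351.

Müller, H.-G., and Stadtmüller, U. (1987), "Estimation of Heteroscedasticity in Regression Analysis," *The Annals of Statistics*, 15, 610–625.

Müller, H.-G., Stadtmüller, U., and Yao, F. (2006), "Functional Variance Processes," *Journal of the American Statistical Association*, 101, 1007–1018.

Parzen, E. (1962), "On Estimation of a Probability Density Function and Mode," *The Annals of Mathematical Statistics*, 33, 1065–1076.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Yao, F., and Lee, T. C. M. (2006), "Penalized Spline Models for Functional Principal Component Analysis," *Journal of the Royal Statistical Society*, Ser. B, 68, 3–25.

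Yao, F., Müller, H.-G., Clifford, A. J., Dueker, S. R., Follett, J., Lin, Y., Buchholz, B. A., and Vogel, J. S. (2003), "Shrinkage Estimation for Functional Principal Component Scores With Application to the Population Kinetics of Plasma Folate," *Biometrics*, 59, 676–685.

Yao, F., Müller, H.-G., and Wang, J.-L. (2005), "Functional Data Analysis for Sparse Longitudinal Data," *Journal of the American Statistical Association*, 100, 577–590.
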